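# Tight Streaming Bounds for *k*-Center Clustering with Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-center clustering with *anonymity*, every cluster must contain at least $b$ of the $n$ input points. McCutchen and Khuller gave a one-pass $(6+\epsilon)$-approximation for general metric spaces and asked whether one can get closer to the offline factor of 2. We determine how close. We give a randomized one-pass polynomial-time algorithm that meets the bound $b$ exactly and uses $\epsilon^{-1}k^2\,\mathrm{polylog}(kb/\epsilon)$ memory. It returns centers whose cost is within a factor $2\sqrt2+\epsilon$ of optimal, together with a valid radius within a factor $4+\epsilon$ of optimal. A deterministic version achieves $2\sqrt3+\epsilon$ and $6+\epsilon$. All four constants are optimal in the distance-oracle model, where an algorithm can compare and return only the input points it stores: improving any of them takes $n/\mathrm{polylog}\,n$ memory with $k=O(\log n)$. When outliers are also allowed, we show that the best randomized factor in this model is 4; our algorithm for that case takes time exponential in $k$.

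**Keywords:** clustering, k-center, streaming, anonymity, r-gather, lower bounds.

## 1 Introduction

One way to publish a data set without exposing individuals is to group its records into large clusters and release only the centers. Aggarwal et al. [2] formalized this as follows. We are given $n\ge b$ points of a metric space, possibly with repetitions. We must choose at most $k$ centers and allocate each point to one center so that every center receives at least $b$ points. The *cost* of a set of centers is the least radius at which such an allocation exists, and $r^*$ denotes the least possible cost. The problem is also called $r$-gather or lower-bounded $k$-center. Offline, it has a 2-approximation, which is the best possible unless $P=NP$ [2].

A *streaming* algorithm reads the points once and has room for very few of them. For ordinary $k$-center, this costs almost nothing. The Doubling Algorithm of Charikar et al. [4] is an 8-approximation, and McCutchen and Khuller [14] and Guha [11] improved the factor to $2+\epsilon$. Anonymity is harder because some of the points that a center needs may be forgotten before the center arrives. McCutchen and Khuller obtained a $(6+\epsilon)$-approximation using $O(\epsilon^{-1}\ln(\epsilon^{-1})k+k^2)$ memory and left open whether a factor closer to 2 is possible. Later work has treated offline variants [3,16] and parallel and dynamic algorithms in Euclidean and doubling spaces [8], but we know of no improvement to the streaming bound.

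We settle this question. The answer depends on whether the algorithm may use randomness. It also depends on whether it must only return good centers, or must also report a radius that is *valid*, meaning at least their cost. The optimal factors are as follows.

| | Cost of the centers | Reported radius |
|---|---|---|
| Previous bound [14] | $6$ | $6$ |
| Deterministic | $2\sqrt3\approx3.46$ | $6$ |
| Randomized | $2\sqrt2\approx2.83$ | $4$ |

In each of the last two rows, a single polynomial-time algorithm comes within $\epsilon$ of both entries and meets the bounds $k$ and $b$ exactly. The deterministic algorithm uses the same memory as that of [14]. The randomized one uses $\epsilon^{-1}k^2\,\mathrm{polylog}(kb/\epsilon)$ memory and succeeds with any desired constant probability on any fixed stream. Memory is measured in words, each holding a point or a number. The algorithms return centers and a radius; they do not record the allocation.

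Our lower bounds are in the distance-oracle model [11,7]. An algorithm can compute the distance between two points only while it holds both, and it must return centers that it holds. As in [14], the optimal solution may use any points of the metric space as centers. Beating any of the four constants then requires $n/\mathrm{polylog}\,n$ memory with $k=O(\log n)$. In particular, beating $2\sqrt2$ requires $\Omega(n)$ memory already for $k=3$ and $b=2$. We also show that $2\sqrt2$ remains the threshold when the optimal solution must use input points as centers.

The algorithms rest on two ideas. The first is to select centers at a larger scale than the one at which we count points, so that they are good whether or not our estimate of $r^*$ is accurate. This is where the square roots come from. The second is a random summary that can tell whether each center can get $b$ points even when only one point is missing. Sampling inside groups of known size is a familiar way to build coresets for sum objectives [5], including those with capacities [6]. There, a few misplaced points add only a little to the cost, whereas here one can determine the radius. We form the groups so that sampling error arises only when there are enough spare points nearby to absorb it.

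McCutchen and Khuller also suggested combining anonymity with $z$ outliers. We give a randomized $(4+\epsilon)$-approximation for that problem, with memory polynomial in $k$, $z$, $\epsilon^{-1}$ and $\log b$ and time exponential in $k$. The factor 4 is optimal in the distance-oracle model even for one outlier.

## 2 Choosing Centers at Two Scales

In this section, we reduce the clustering problem to a counting problem. Throughout, $0<\epsilon\le1/2$. We write $d$ for distance and $P$ for the ratio of the largest to the smallest nonzero distance in the input.

A set $C$ of centers is *supplied* at radius $R$ if each center can be given $b$ points within distance $R$, with no point given twice. The cost of $C$ is at most $R$ exactly when $C$ is supplied at radius $R$ and every point is within $R$ of a center. The following observation underlies the offline algorithm of [2].

**Lemma 2.1.** *Suppose a point set can be split into at most $k$ parts, each with at least $b$ points and diameter at most $2r$. If $C$ consists of points of the set that are pairwise more than $2r$ apart, then $|C|\le k$ and $C$ is supplied at radius $2r$.*

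*Proof.* The centers lie in different parts, so each can be given its own part. □

The *greedy net* with threshold $\tau$ keeps each arriving point that is more than $\tau$ from all points kept before it. By the lemma, the greedy net with threshold $2r^*$ is a 2-approximation. The whole difficulty is that we do not know $r^*$ and cannot tell whether a net with a smaller threshold is supplied. We therefore settle for an approximate check.

A *$\lambda$-test* with parameter $r$ reads a stream, is then given a set $C$ of at most $k$ points, and behaves as follows.

- **(T1)** It accepts if the stream can be split into at most $k$ sets of diameter at most $2r$ and $C$ is supplied at radius $2r$.
- **(T2)** It rejects if $C$ is not supplied at radius $\lambda r$.

We will use $\lambda=4$ and $\lambda=6$. Put $\alpha=\sqrt{\lambda/2}$. For a guess $r$, we test the greedy net with threshold $2\alpha r$ rather than $2r$. If $r^*\le\alpha r$, this net is supplied at radius $2r^*$ regardless of what the test can verify. If $r^*>\alpha r$, the verified radius $\lambda r$ is less than $2\alpha r^*$. Either way, we lose only a factor of $2\alpha$.

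To limit the number of simultaneous guesses, we start new ones from a coarse summary, in the spirit of [11,14]. We use the Doubling Algorithm [4] with counts, as in [14]. It stores at most $k$ input points and a nondecreasing lower bound $\ell$ on the optimal $k$-center radius, so $\ell\le r^*$. Every point read so far is counted by one stored point within distance $8\ell$. We have $\ell=0$ only until $k+1$ distinct points have been seen. To *replay* this summary is to present each stored point as many times as its count.

**Algorithm 2.2 (Clustering with anonymity).** Let $\delta=\epsilon/20$, and let the guesses be the integer powers of $1+\delta$. Run the Doubling Algorithm on the input. A guess $r$ is *waiting* if $r>8\ell/\delta$, *running* if $\ell\le r\le8\ell/\delta$, and *dead* if $r<\ell$.

1. For each running guess $r$, maintain a $\lambda$-test with parameter $r$ and a greedy net $C_r$ with threshold $2\alpha r$. The guess fails if $C_r$ exceeds $k$ points. Discard dead guesses.
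2. When a point $x$ changes a guess from waiting to running, replay to that guess the summary as it stood before $x$. Then feed it $x$ and all later points.
3. At the end of the input, examine the guesses $r\ge\ell$ in increasing order. A running guess succeeds if it has not failed and its test accepts $C_r$. For a waiting guess, form $C_r$ from a replay of the final summary. This guess succeeds if the replayed points supply $C_r$ at radius $2r$, which a max flow decides exactly.
4. For the first guess $r$ that succeeds, return $C_r$ and the radius $R=(\lambda+\delta)r$.

If $\ell=0$ at the end, the summary is exact. In that case, return the stored points with radius 0 if all counts are at least $b$. Otherwise, half the least distance between stored points is a lower bound on $r^*$, and step 3 starts from there with all guesses waiting. □

**Theorem 2.3.** *Suppose the tests of the guesses running at the end obey (T1) and (T2). Then the algorithm returns at most $k$ centers of cost at most $(\sqrt{2\lambda}+\epsilon)r^*$, and a valid radius $R\le(\lambda+\epsilon)r^*$.*

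*Proof.* Let $X^r$ be the stream seen by guess $r$. A replay uses a summary with $8\ell<\delta r$. Thus $X^r$ is obtained from the input by moving each point at most $\delta r$ to another input point. The exact check for waiting guesses also obeys (T1) and (T2).

If $r\ge r^*/(1-\delta)$, the optimal clusters have diameter at most $2r^*+2\delta r\le2r$ in $X^r$. Since $\alpha\ge1$, Lemma 2.1 and (T1) show that $r$ succeeds. The chosen guess therefore satisfies $r\le\kappa r^*$, where $\kappa=(1+\delta)/(1-\delta)$.

By (T2), the set $C_r$ is supplied at radius $\lambda r$ in $X^r$, and hence at radius $R$ in the input. Every input point is within $(2\alpha+\delta)r\le R$ of $C_r$. So $R$ is valid, and $R\le(\lambda+\delta)\kappa r^*$.

We bound the cost in two cases. If $r^*\le\alpha r$, the centers are input points more than $2r^*$ apart. By Lemma 2.1, the input supplies them at radius $2r^*\le2\alpha r$, so the cost is at most $(2\alpha+\delta)r\le(2\alpha+\delta)\kappa r^*$. If $r^*>\alpha r$, the cost is at most
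$$R=(2\alpha^2+\delta)r\le(2\alpha+\delta)r^*.$$
Finally, $2\alpha=\sqrt{2\lambda}$, and $(c+\delta)\kappa\le c+\epsilon$ for $0\le c\le6$. □

Only $O(\epsilon^{-1}\ln(\epsilon^{-1}))$ guesses run at any time, and $O(\epsilon^{-1}\log(P/\epsilon))$ are considered in all. The streams $X^r$ and the nets $C_r$ involve no randomness.

### 2.1 A Deterministic Test

Maintain a greedy net with threshold $2r$, count each point at a net point within $2r$, and reject if the net exceeds $k$ points. At the end, use a max flow to decide whether the net points, with their counts as multiplicities, supply $C$ at radius $4r$. This is essentially the allocation step of [14].

Under the hypothesis of (T1), the net has at most $k$ points. Since each point moves by at most $2r$, supply at radius $2r$ implies acceptance, and acceptance implies supply at radius $6r$. We therefore have a 6-test.

**Theorem 2.4.** *There is a deterministic one-pass algorithm that returns centers of cost at most $(2\sqrt3+\epsilon)r^*$ and a valid radius at most $(6+\epsilon)r^*$. It uses $O(\epsilon^{-1}\ln(\epsilon^{-1})k+k^2)$ memory and time polynomial in $n$, $k$, $\epsilon^{-1}$ and $\log P$.*

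*Proof.* Apply Theorem 2.3 with $\lambda=6$. Each running guess stores $O(k)$ words, and the flows are computed one at a time in $O(k^2)$ memory. □

## 3 Counting Points Near the Centers

We now develop a randomized 4-test. For $T\subseteq C$, let $N(T)$ and $W(T)$ be the sets of stream points within $2r$ and $4r$ of $T$, respectively. Call $Z(T)=W(T)\setminus N(T)$ the *fringe* of $T$. By Hall's theorem, $C$ is supplied at radius $2r$ exactly when $|N(T)|\ge b|T|$ for all $T$. The same holds for $4r$ and $W(T)$. We thus want an estimate that lies between $|N(T)|$ and $|W(T)|$. The permitted error is the size of the fringe, which may be zero.

We group the points into *cells*, each lying within $2r$ of its first point, the *anchor*. If an anchor is in $N(T)$, its whole cell is in $W(T)$. If it is outside $W(T)$, its cell misses $N(T)$. Cell sizes alone therefore give a correct estimate unless some anchor is in the fringe. We choose anchors at random, so that a large cell is likely to have its anchor in the fringe only if the fringe is itself large. In that case we can afford to sample. The coin tossing resembles Meyerson's rule for online facility location [15], applied at many cell sizes at once.

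The parameters are
$$J=\lceil\log_2(kb)\rceil+4,\qquad L=10(J+1),\qquad M=2kL,$$
$$\eta=\frac1{8L^2},\qquad\gamma=\frac1{12L},\qquad s=\frac{48M}{\eta\gamma}.$$
Each cell has a *level* in $\{0,\dots,J\}$. A cell at level $j<J$ is *full* when it has $2^{j+2}$ points, and cells at level $J$ are never full. We identify a cell with its anchor $a$. For each cell, the test stores:

- the anchor and the level;
- the number $w_a$ of points in the cell; and
- $s$ independent uniform samples from the cell, each maintained by reservoir sampling.

**Algorithm 3.1 (Randomized test).** Offer each arriving point $x$ to the levels $J,J-1,\dots,0$ in turn until it is placed. At level $j$:

1. If some cell of level $j$ is not full and has its anchor within $2r$ of $x$, add $x$ to the oldest such cell.
2. Otherwise, toss a coin. With probability $2^{-j}$, make $x$ the anchor of a new cell of level $j$. With the remaining probability, pass $x$ to the next level.

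Stop and reject if there are ever more than $M$ cells.

Given $C$ and a nonempty $T\subseteq C$, let $f_a$ be the fraction of the samples of cell $a$ that lie in $N(T)$. Put $h(f)=f+\eta\min(f,1-f)$, $\beta_{-1}=0$, and $\beta_j=\gamma2^j$ for $j\ge0$. For $-1\le j<J$, define
$$e_j(T)=\sum_{\substack{\mathrm{level}(a)>j\\ a\in W(T)}}w_a\;+\sum_{\mathrm{level}(a)\le j}w_a\,h(f_a)\;+\;3\beta_j .$$
Accept if $e_j(T)\ge b|T|$ for all $j$ and all nonempty $T\subseteq C$. □

For example, suppose the stream is a set of $b-1$ points within $2r$ of a center $c$, mixed with any number of points more than $4r$ from $c$. The fringe of $\{c\}$ is empty, so $e_{-1}(\{c\})=b-1$ and the test detects the single missing point. Now move half of the $b-1$ points into the fringe. Some large cells will probably be anchored there, and $e_{-1}$ may be far too high. But the samples now have to detect a shortage of only about half the points, and an $e_j$ with larger $j$ does so. We will see that all the $e_j$ are overestimates, so the test need not know which one to trust.

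In the analysis, we let the placement of points continue even after there are more than $M$ cells. Let $X_j$ be the set of points offered to level $j$, with $X_{-1}=\emptyset$. These are the points that end up in cells of level at most $j$. The set $X_j$ is determined by the coins of the levels above $j$.

**Lemma 3.2.** *The cells have the following properties.*

*(a) If the stream can be split into at most $k$ sets of diameter at most $2r$, there are at most $M$ cells with probability at least $9/10$.*

*(b) Fix a set $Z$ of at most $kb$ stream points. Let $j$ be the highest level with an anchor in $Z$, or $-1$ if there is none. With probability at least $1-\frac1{10}-\frac1{16}$, we have $j<J$ and*
$$\beta_j\le\gamma L\,|Z\cap X_j|,\qquad\sum_{a\in Z}w_a\le L^2\,|Z\cap X_j| .$$

*Proof.* (a) Let $m_j$ be the number of cells at level $j$, and let $t_j$ be the number of coins tossed there. Then $\mathbb E\,t_j=2^j\,\mathbb E\,m_j$.

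If two cells of one level are not full at the end, their anchors are more than $2r$ apart, since otherwise the later anchor would have joined an existing cell. So each level has at most $k$ cells that are not full. Hence $m_J\le k$. For $j<J$, we have $|X_j|\le t_{j+1}$, and so
$$\mathbb E\,m_j\le k+\frac{\mathbb E\,t_{j+1}}{2^{j+2}}=k+\frac12\,\mathbb E\,m_{j+1}.$$
By induction, $\mathbb E\,m_j\le2k$. The expected number of cells is at most $2k(J+1)=M/10$, and Markov's inequality applies.

(b) Let $y_i$ be the number of anchors of level $i$ in $Z$. Given the coins above level $i$, each point of $Z\cap X_i$ becomes such an anchor with probability at most $2^{-i}$. Thus $y_J>0$ with probability at most $kb/2^J\le1/16$. Also, by Markov's inequality, $2^iy_i>L|Z\cap X_i|$ with probability at most $1/L$ for each of the $J+1$ levels.

Suppose none of these events occurs. Then $j<J$, and the claims are trivial if $j=-1$. Otherwise, $2^j\le2^jy_j\le L|Z\cap X_j|$. Since $X_i\subseteq X_j$ for $i\le j$,
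$$\sum_{a\in Z}w_a\le\sum_{i\le j}2^{i+2}y_i\le4(J+1)L\,|Z\cap X_j|\le L^2|Z\cap X_j|.\qquad\square$$

Let $\phi_a$ be the true fraction of cell $a$ that lies in $N(T)$. Call the samples *accurate* if
$$\Big|\sum_{a\in\mathcal A}w_a(f_a-\phi_a)\Big|\le\frac\eta2\min\Big(\sum_{a\in\mathcal A}w_a\phi_a,\ \sum_{a\in\mathcal A}w_a(1-\phi_a)\Big)+\beta_j\tag{1}$$
for every $T\subseteq C$, every $0\le j<J$, and every set $\mathcal A$ of cells of level at most $j$.

**Lemma 3.3.** *Fix $C$ and any outcome of the coins that yields at most $M$ cells. The samples are accurate with probability at least $0.99$.*

*Proof.* Let $Y$ be a sum of independent variables in $[0,v]$ with mean $\mu$, and let $0<\theta\le1$. Bernstein's inequality gives
$$\Pr\big[|Y-\mu|>\theta\mu+\beta\big]\le2e^{-\theta\beta/(3v)}.$$
Both $\sum_{\mathcal A}w_af_a$ and $\sum_{\mathcal A}w_a(1-f_a)$ are such sums, with $v=2^{j+2}/s$. For $\theta=\eta/2$ and $\beta=\beta_j$, the bound is $2e^{-\eta\gamma s/24}=2e^{-2M}$.

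There are at most $2J\cdot2^k\cdot2^M$ sums to consider. Since $4J\,2^k\le2^M$ and $M\ge100$, the total failure probability is at most $(2/e)^{2M}<0.01$. □

**Lemma 3.4.** *Suppose the samples are accurate. Let $T\subseteq C$ be nonempty, let $Z=Z(T)$, and let $-1\le j<J$.*

*(a) We have $e_j(T)\ge|N(T)|$.*

*(b) If no anchor above level $j$ lies in $Z$, then*
$$e_j(T)\le|W(T)|-|Z\cap X_j|+2\eta\Big(|Z\cap X_j|+\sum_{a\in Z}w_a\Big)+6\beta_j .$$

*Proof.* Let $E$ and $E'$ be the first and second sums in the definition of $e_j(T)$. Note that $h(f)$ is the smaller of $(1+\eta)f$ and $1-(1-\eta)(1-f)$. Note also that $\sum w_a\phi_a$, taken over the cells of level at most $j$, equals $|N(T)\cap X_j|$. When $j=-1$, there are no such cells and only the bounds on $E$ below are needed.

(a) Every cell that meets $N(T)$ has its anchor in $W(T)$, so $E\ge|N(T)\setminus X_j|$.

Split the cells of level at most $j$ into the set $\mathcal A$ of those with $f_a\le1/2$ and the set $\mathcal B$ of the rest. By (1) and the inequality $(1+\eta)(1-\eta/2)\ge1$,
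$$\sum_{\mathcal A}w_ah(f_a)=(1+\eta)\sum_{\mathcal A}w_af_a\ge\sum_{\mathcal A}w_a\phi_a-2\beta_j .$$
By (1) and the inequality $(1-\eta)(1+\eta/2)\le1$,
$$\sum_{\mathcal B}w_ah(f_a)=\sum_{\mathcal B}w_a-(1-\eta)\sum_{\mathcal B}w_a(1-f_a)\ge\sum_{\mathcal B}w_a\phi_a-\beta_j .$$
Hence $E'+3\beta_j\ge|N(T)\cap X_j|$.

(b) Every cell counted in $E$ now has its anchor in $N(T)$ and so lies inside $W(T)$. Thus $E\le|W(T)\setminus X_j|$.

This time, split the cells of level at most $j$ into the set $\mathcal A$ of those anchored outside $N(T)$ and the set $\mathcal B$ of the rest. By (1),
$$\sum_{\mathcal A}w_ah(f_a)\le(1+\eta)\sum_{\mathcal A}w_af_a\le\sum_{\mathcal A}w_a\phi_a+2\eta\sum_{\mathcal A}w_a\phi_a+2\beta_j,$$
$$\sum_{\mathcal B}w_ah(f_a)\le\sum_{\mathcal B}w_a-(1-\eta)\sum_{\mathcal B}w_a(1-f_a)\le\sum_{\mathcal B}w_a\phi_a+2\eta\sum_{\mathcal B}w_a(1-\phi_a)+\beta_j .$$
A cell in $\mathcal A$ has $\phi_a=0$ unless its anchor is in $Z$, so $\sum_{\mathcal A}w_a\phi_a\le\sum_{a\in Z}w_a$. A cell in $\mathcal B$ lies inside $W(T)$, so $\sum_{\mathcal B}w_a(1-\phi_a)\le|Z\cap X_j|$. The claim follows because
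$$|W(T)\setminus X_j|+|N(T)\cap X_j|=|W(T)|-|Z\cap X_j|.\qquad\square$$

**Theorem 3.5.** *For any fixed stream and any fixed $C$, Algorithm 3.1 obeys (T1) and (T2) for $\lambda=4$ with probability at least $4/5$. It uses $O(k^2\log^5(2kb))$ memory and time polynomial in $n$ and $k$.*

*Proof.* Property (T1): With probability at least $0.89$, there are at most $M$ cells and the samples are accurate. Then $e_j(T)\ge|N(T)|\ge b|T|$ for all $j$ and $T$, and the test accepts.

Property (T2): By Hall's theorem, some $T$ has $|W(T)|<b|T|\le kb$. Fix it before any coins are tossed, and let $Z=Z(T)$. With probability at least $1-\frac1{10}-\frac1{16}-\frac1{100}>\frac45$, either the test stops and rejects, or the conclusion of Lemma 3.2(b) holds and the samples are accurate. In the latter case, take $j$ from that lemma. Lemma 3.4(b) gives
$$e_j(T)\le|W(T)|-\big(1-2\eta(1+L^2)-6\gamma L\big)\,|Z\cap X_j|\le|W(T)|<b|T|,$$
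so the test rejects.

Running time: We check all sets $T$ with one max flow for each $j$. Each center has an edge of capacity $b$ to the sink. The rest of the network is as follows.

- Each anchor $a$ above level $j$ has an edge of capacity $w_a$ from the source, and infinite edges to the centers within $4r$ of it.
- Each cell $a$ of level at most $j$ has a node with an edge of capacity $\eta w_a$ from the source. Each of the cell's $s$ samples has an edge of capacity $2\eta w_a/s$ from this node, an edge of capacity $(1-\eta)w_a/s$ from the source, and infinite edges to the centers within $2r$ of it.
- One extra node has an edge of capacity $3\beta_j$ from the source and infinite edges to all centers.

We have $h(f)=(1-\eta)f+\eta\min(1,2f)$. Hence, for nonempty $T$, the cheapest cut whose sink side contains exactly the centers in $T$ has capacity $e_j(T)+b(|C|-|T|)$. The required inequalities therefore hold exactly when the max flow is $b|C|$. Multiplying by $8L^2s$ makes all capacities integers, so polynomially many augmentations suffice.

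Memory usage: The cells take $O(Ms)=O(k^2L^5)$ words. We do not store the infinite edges, since a distance computation tells us whether one is present. After each augmentation we cancel cycles among the infinite edges that carry flow. Those edges then form a forest, so the flow also fits in $O(Ms)$ words. □

**Theorem 3.6.** *For any $0<\psi\le1/3$, there is a one-pass algorithm that, on any fixed stream and with probability at least $1-\psi$, returns centers of cost at most $(2\sqrt2+\epsilon)r^*$ and a valid radius at most $(4+\epsilon)r^*$. It uses*
$$O\big(\epsilon^{-1}\ln(\epsilon^{-1})\,\ln((\epsilon\psi)^{-1})\,k^2\log^5(2kb)\big)$$
*memory and time polynomial in $n$, $k$, $\epsilon^{-1}$, $\log(\psi^{-1})$ and $\log P$.*

*Proof.* Run Algorithm 2.2 with $\lambda=4$, taking as the test a majority vote of $O(\ln((\epsilon\psi)^{-1}))$ independent copies of Algorithm 3.1. The stream $X^r$ and the set $C_r$ do not depend on the coins, so Theorem 3.5 applies. By a union bound, the tests of all $O(\epsilon^{-1}\ln(\epsilon^{-1}))$ guesses running at the end obey (T1) and (T2) with probability at least $1-\psi$. Now apply Theorem 2.3. □

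## 4 Lower Bounds

In this section, we show that none of the four constants can be improved in the distance-oracle model. The algorithm holds at most $S$ points between arrivals. Except in Theorem 4.3, it may have any amount of other memory. A randomized algorithm must succeed with probability at least $2/3$ on every input.

We describe an input by its distance matrix. Any finite metric embeds isometrically in $\ell_\infty$, where a set of diameter $2\rho$ lies in a ball of radius $\rho$. Thus, to show $r^*\le\rho$, it suffices to find suitable clusters of diameter at most $2\rho$.

Our inputs arrive in blocks. A point is *kept* if the algorithm holds it when its block has been read, and *forgotten* otherwise. The algorithm cannot distinguish inputs that differ only in distances between forgotten points and points of later blocks. Hiding distances in this way is a standard device [11,7,10]. Each proof builds a *near* input, in which $r^*\le1$, and a *far* input, in which some hidden distances differ.

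**Theorem 4.1.** *Let $k=3$, $b\ge2$ and $n\ge4b$. A randomized algorithm needs $S\ge n/6$ to return centers of cost less than $2\sqrt2\,r^*$. It also needs $S\ge n/6$ to return centers with a valid radius less than $4r^*$.*

*Proof.* The blocks are $K$, $A$ and $B$, with $n-2b+1$, $b$ and $b-1$ points, respectively. Distances within a block are 2. Distances between $A$ and $B$ equal a parameter $D\in[2,4]$. In the far input, all other distances are 4. The near input differs only in that a uniformly random point $p\in K$ is at distance 2 from all of $B$. All distances lie in $[2,4]$, so both inputs are metrics.

The clusters $A$, $B\cup\{p\}$ and $K\setminus\{p\}$ show that $r^*\le1$ in the near input. The clusters $A\cup B$ and $K$ show that $r^*\le D/2$ in the far input.

With probability at least $1-S/|K|$, the point $p$ is forgotten. The algorithm then gives the same output on both inputs, and $p$ is not a center. There are two cases.

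- If at most one center lies in $A\cup B$, then $A$ or $B$ has no center, and the cost is at least $D$ on both inputs.
- If two or more centers lie in $A\cup B$, they need more than the $2b-1$ points there. The cost on the far input is then at least 4.

For the first claim, take $D=2\sqrt2$. The ratio is at least $2\sqrt2$ on the near input in the first case, and at least $4/\sqrt2=2\sqrt2$ on the far input in the second. For the second claim, take $D=4$. The cost on the far input is then always at least 4, so the reported radius is either invalid there or too large for the near input.

Thus the algorithm fails on one of the inputs whenever $p$ is forgotten. This forces $1-S/|K|\le2/3$, and so $S\ge|K|/3\ge n/6$. □

The same construction gives a bound of $\Omega(n)$ bits when the metric space is known in advance, provided the returned centers must be input points. Alice encodes bits $u_i$ by streaming a block $K$ of points $(i,u_i)$. Bob then streams $A$ and a block $B_i$ that is at distance 2 from $(i,1)$ and 4 from the other possible points of $K$. A successful output reveals $u_i$, and this indexing problem needs $\Omega(|K|)$ bits of one-way communication [13].

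**Theorem 4.2.** *Let $k=3$, $b\ge2$ and $n=3b$. A deterministic algorithm needs $S\ge n/3-1$ to return centers of cost less than $2\sqrt3\,r^*$.*

*Proof.* Suppose $S\le b-2$. Present a block $K$ of $2b-1$ points at mutual distance 2, and let $K_0$ be its kept points. Then present a set $H=A\cup\{x\}$, where $A$ consists of $b$ points at mutual distance 2 and at distance $2\sqrt3$ from $x$. All distances between $H$ and $K_0$ are 4.

In the near input, $x$ is at distance 2 from a set $F$ of $b-1$ forgotten points, and all other distances between $H$ and $K$ are 4. The clusters $A$, $F\cup\{x\}$ and $K\setminus F$ give $r^*\le1$. In the far input, all forgotten points are at distance 6 from $H$. The clusters $H$ and $K$ give $r^*\le\sqrt3$. The near input is a metric because its distances lie in $[2,4]$. The far input is a metric because each point of $K$ is equidistant from all of $H$, at distance 4 or 6.

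If at most one center lies in $H$, the cost on the near input is at least $2\sqrt3$. Otherwise, the centers in $H$ need more than $|H\cup K_0|\le2b-1$ points. The cost on the far input is then at least $6=2\sqrt3\cdot\sqrt3$. □

The next theorem shows that the radius reported by the algorithm of [14] is the best that a deterministic algorithm can report. The proof makes the algorithm solve a hitting set problem.

**Theorem 4.3.** *For infinitely many $n$, there are $k=O(\log n)$ and $b$ for which the following holds. If a deterministic algorithm holds at most $S$ points and $S$ further bits, and always returns centers with a valid radius less than $6r^*$, then $S=\Omega(n/\log^4n)$.*

*Proof.* For large $t$, put
$$k=3t+1,\quad m=\tfrac12\tbinom{2t}{t},\quad g=(t+5)m,\quad q=t(g+m)+3m,\quad b=q+2tm+g+1 .$$
We may assume $S\le m$. The blocks are, in order, $V$ with $(2t+1)b+m$ points, $Y_1,\dots,Y_{2t}$ with $b-g$ points each, and $U$ with $q$ points. Thus $n=O(t^3m)$ and $\log n=\Theta(t)$.

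Each point of $U$ has a *type*, which is a subset of $\{1,\dots,2t\}$. The first $3m-2$ types will be chosen below. All remaining points of $U$ have the full type $\{1,\dots,2t\}$.

Distances within a block are 2. The distance from a kept point $x$ to a point $y$ of a later block is 4 if $x\in V$ and $y$ is in some $Y_i$. It is also 4 if $x\in Y_i$, $y\in U$ and $i$ is in the type of $y$. Otherwise it is 6. These rules determine the run of the algorithm, and the kept points of $V$ and the $Y_i$ do not depend on the types. The remaining distances are hidden.

*The two inputs.* In the far input, all hidden distances are 6. This is a metric, since distances lie in $\{2,4,6\}$ and equal 2 only within blocks.

Suppose some $t$-element set $T$ meets every type. Split $U$ into parts $U_i$ for $i\in T$, so that each part has at least $g+m$ points and all types in $U_i$ contain $i$. There are enough points of full type to do this. Form the following $k$ clusters, each of size at least $b$:

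- for each $i\in T$, the set $U_i$ together with the forgotten points of $Y_i$;
- for each $i\le2t$, the rest of $Y_i$ together with its own $b$ forgotten points of $V$;
- the rest of $V$.

In the near input, a hidden distance is 2 within a cluster and 4 otherwise. Two points are then at distance 2 exactly when they share a block or a cluster.

The triangle inequality could fail only for points $x,y$ at distance 6 such that the cluster of one meets the block of the other. But no cluster meets two of the $Y_i$, or both $V$ and $U$. The cluster of a kept point of $Y_i$ misses $U$. The cluster of a point of $U$ meets $Y_i$ only if $i$ is in its type. So the near input is a metric, and it has $r^*\le1$.

*The output is a hitting set.* The algorithm reports a radius below 6 on the near input, so its centers cost less than 6 on the far input. We now work in the far input. No center lies in $U$, because only $q+2tS<b$ points are within distance less than 6 of it. Let $I$ be the set of indices $i$ such that $Y_i$ contains a center. Since $U$ is covered, $I$ meets every type.

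The centers in the blocks $Y_i$, $i\in I$, can draw only on those blocks, on $U$, and on the kept points of $V$. Hence $|I|b\le|I|(b-g)+q+S$. Since $q+S<(t+1)g$, we get $|I|\le t$.

*Choosing the types.* The $t$-element sets form $m$ complementary pairs. Let the $i$th point of $U$, for $i\le m$, have as its type one of the two sets in the $i$th pair. There are $2^m$ ways to choose these types. The state of the algorithm afterwards consists of its bits and the positions and types of the points it holds. So there are at most $2^{S+1}(2n+1)^S$ states.

Suppose two choices lead to the same state. They differ on some pair $\{T,\overline T\}$. Continue both with the $2m-2$ types outside this pair. In one stream, the only missing $t$-element type is $\overline T$. There, $T$ meets every type, and any set of at most $t$ elements that meets every type lies inside $T$. In the other stream, the same holds with $T$ and $\overline T$ exchanged. The algorithm returns the same $I$ on both streams, so $I\subseteq T\cap\overline T=\emptyset$. This is impossible.

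Therefore $2^{S+1}(2n+1)^S\ge2^m$, which gives $S=\Omega(m/t)=\Omega(n/\log^4n)$. □

### 4.1 Restricting the Optimal Centers

The preceding proofs let the optimal solution use centers that are not available to the algorithm. One might suspect that the constant $2\sqrt2$ depends on this advantage. It does not, because the optimal centers can be hidden in the input.

**Theorem 4.4.** *For infinitely many $n$, there are $k=O(\log n)$ and $b$ for which the following holds, even if $r^*$ is defined using only input points as centers. A randomized algorithm needs $S=\Omega(n/\log^2n)$ to return centers of cost less than $2\sqrt2\,r^*$.*

*Proof.* For large $b$, let $t=6\lceil\log_2b\rceil$ and $k=3t+2$, and let $B$ be a set of $b-t$ points. We need $t$-element sets $Q(x)\subseteq\{1,\dots,3t\}$ for $x\in B$ such that
$$Q(x)\not\subseteq Q(y)\cup Q(y')\quad\text{whenever }x\notin\{y,y'\}.\tag{2}$$
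This is a cover-free family [9]. To obtain one, split the ground set into $t$ triples and let each $Q(x)$ take a random element of each triple. Then (2) fails with probability at most $b^3(2/3)^t<1$.

Choose $\sigma\in B$ uniformly at random, and let $Q=Q(\sigma)$. The blocks are, in order:

- $K_1,\dots,K_{3t}$ and then $A$, with $b-1$ points each;
- a single point $a_0$, and then $B$;
- $U_1,\dots,U_{3t}$, where $U_i$ has two points if $i\in Q$ and one otherwise.

Thus $n=kb$. Write $G_i=K_i\cup U_i$, $A'=A\cup\{a_0\}$ and $H=A'\cup B$. The *default* distances are:

- 2 within $K_i$, and 1 for all other pairs in $G_i$;
- $\sqrt2$ within $A$, 1 between $A$ and $a_0$, 1 within $B$, and $2\sqrt2$ between $A'$ and $B$;
- 3 between $x\in B$ and $K_i$ if $i\in Q(x)$;
- 4 for all remaining pairs.

All distances here and below lie in $[1,4]$, so the triangle inequality needs checking only on two-edge paths of length less than 4. With the default distances, such a path stays inside $H$ or one $G_i$, and these are clearly metrics.

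*The far input.* Choose $a_1\in A$ uniformly at random, and change its distances to $a_0$ and to $B$ to $\sqrt2$. Now $a_1$ is at distance $\sqrt2$ from all the rest of $H$, which has diameter $2\sqrt2$, so we still have a metric. Centers at $a_1$ and at one point of each $U_i$ show that $r^*\le\sqrt2$.

*The near input.* Start again from the defaults, and choose $p_i\in K_i$ uniformly at random for each $i\in Q$. Put $p_i$ at distance 1 from $\sigma$, at distance 2 from the rest of $B$ and from the other $p_j$, and at distance 3 from $U_i$ and $A'$.

A path of length less than 4 with $p_i$ in the middle has length 3. It joins $\sigma$ to a point of $K_i$, a point of $B$, or some $p_j$, all of which are within 3 of $\sigma$. The other such paths starting at $p_i$ are of three kinds:

- through $K_i$ to $U_i$, with length 3;
- through $B$ to $B$ or to some $p_j$, with length at least 2;
- through $\sigma$ to $A'$, with length $1+2\sqrt2$.

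None is shorter than the direct distance, so we have a metric. The center $\sigma$ serves $B$ and the $t$ points $p_i$. The center $a_0$ serves $A'$. A center in $U_i$ serves what remains of $G_i$. Each gets exactly $b$ points, so $r^*\le1$.

*The algorithm's output.* Run the algorithm with the default distances. Up to the end of $B$, this run does not depend on $\sigma$, $a_1$ or the $p_i$. So these $t+2$ points are all forgotten with probability at least $1-(t+2)S/(b-t)$. Every changed distance joins one of them to a point of a later block. When they are all forgotten, the algorithm therefore returns the same centers on all three inputs, and none of these points is a center.

If at most one center lies in $H$, then $A'$ or $B$ has none, and the cost on the near input is at least $2\sqrt2$.

Otherwise, we claim that the cost on the far input is at least 4. Suppose it is less. Each $G_i$ must contain a center in order to cover $U_i$. So each $G_i$ contains exactly one center, and $H$ contains exactly two. Since $n=kb$, every center receives exactly $b$ points. For $i\in Q$, the set $G_i$ has $b+1$ points, so one of them is allocated to a center outside $G_i$. That center must be a point $y\in B$ with $i\in Q(y)$. Thus $Q(\sigma)$ is covered by the sets of at most two points other than $\sigma$, contradicting (2).

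In both cases the ratio is at least $2\sqrt2$ on one of the inputs. Hence $(t+2)S/(b-t)\ge1/3$, and $S=\Omega(n/\log^2n)$. □

## 5 Clustering with Outliers and Anonymity

Now let the clustering drop up to $z$ points, where $1\le z<n$. A set of centers has cost at most $R$ if it is supplied at radius $R$ and all but $z$ points are within $R$ of it. Lemma 2.1 no longer protects a greedy net, because a net point may be an outlier. We maintain $z+1$ disjoint nets so that one of them contains no outlier. This is the peeling idea of Agarwal et al. [1], which Jiang et al. [12] applied to $k$-center.

**Algorithm 5.1 (Clustering with outliers and anonymity).** Follow Algorithm 2.2 with $\lambda=4$, using $k+z$ in place of $k$ in the Doubling Algorithm and in Algorithm 3.1.

For each guess $r$, replace $C_r$ by $z+1$ *layers*. Store each point in the first layer whose points are all more than $2r$ from it, and discard it if there is no such layer. The guess fails if a layer exceeds $k+z$ points.

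A *candidate* is a set of at most $k$ stored points that includes a whole layer and has all but $z$ of the stored points within distance $2r$. A guess succeeds if its test accepts some candidate, with the exact check again used for waiting guesses. For the first guess that succeeds, return an accepted candidate and the radius $(4+\delta)r$.

If $\ell=0$ at the end, instead return the cheapest set of at most $k$ points of the exact summary, with its cost. □

**Theorem 5.2.** *With a suitable number of copies of each test, Algorithm 5.1 returns centers with a valid radius at most $(4+\epsilon)r^*$ with probability at least $2/3$. It uses memory polynomial in $k$, $z$, $\epsilon^{-1}$ and $\log b$, and time $(k+z)^{O(k)}$ times a polynomial in $n$, $\epsilon^{-1}$ and $\log P$.*

*Conversely, in the distance-oracle model with $k=b=2$, $z=1$ and $n\ge5$, a randomized algorithm needs $S\ge(n-2)/3$ to return centers of cost less than $4r^*$.*

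*Proof.* Upper bound: The optimal $(k+z)$-center radius is at most $r^*$, so we still have $\ell\le r^*$. If $\ell=0$ at the end, one point from each optimal cluster gives cost at most $2r^*$. Assume from now on that $\ell>0$.

Each guess has $(k+z)^{O(k)}$ candidates, and they do not depend on the coins. So a majority of $O(k\log(k+z)+\ln(\epsilon^{-1}))$ copies obeys (T1) and (T2) on all candidates of all final running guesses with probability at least $2/3$. This gives the stated memory and time.

A discarded point is within $2r$ of every layer. Hence a candidate has all but $z$ points of $X^r$ within $2r$. If it is accepted, it is also supplied at radius $4r$ in $X^r$. The reported radius is therefore valid.

Now let $r\ge r^*/(1-\delta)$. The stream $X^r$ consists of at most $z$ outliers and at most $k$ clusters, each with at least $b$ points and diameter at most $2r$. So no layer overflows, and some layer contains no outlier. Extend this layer to a maximal set of stored non-outliers that are pairwise more than $2r$ apart. By Lemma 2.1 applied to the non-outliers, this set has at most $k$ points and is supplied at radius $2r$. By maximality it is a candidate, so $r$ succeeds. The bound on the radius follows as in Theorem 2.3.

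Lower bound: Present a block $K$ of $n-2$ points at mutual distance 2, followed by two points $x_1$ and $x_2$. Choose $p\in K$ uniformly at random. In input $i\in\{1,2\}$, put $d(x_i,p)=2$ and let all other distances be 4. The clusters $\{x_i,p\}$ and $K\setminus\{p\}$ give $r^*\le1$.

Suppose $p$ is forgotten, and consider a solution of cost less than 4 on input $i$. The point $x_{3-i}$ cannot be supplied, so it is not a center and must be the outlier. Then $x_i$ must be covered, so it is a center. No output meets these conditions for both values of $i$. Hence $1-S/(n-2)\le2/3$. □

## 6 Conclusions

In the distance-oracle model, the one-pass approximability of $k$-center with anonymity is now known for deterministic and randomized algorithms, with and without a reported radius. In particular, the offline factor of 2 cannot be reached with small memory.

Several questions about resources remain. We do not know whether the randomized algorithm needs memory superlinear in $k$, or whether its dependence on $\log b$ can be removed. With outliers, it would be good to achieve the factor $4+\epsilon$ in polynomial time. Finally, the algorithm of [14] can compute statistics of each cluster along with its center. Our test shows that an allocation exists without describing one, and we leave open the best factor achievable when such statistics are required.
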